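# A Short Proof of the Complexity Bound for Batch-Expansion Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-Expansion Training (BET) runs a linearly convergent optimizer on a doubling prefix of a shuffled dataset. Dereziński, Mahajan, Keerthi, Vishwanathan and Weimer proved that it reaches error $\epsilon$ with probability $1-\delta$ after $O\big(\frac{\kappa}{\lambda\epsilon}(\log\log(1/\epsilon)+\log(1/\delta))\big)$ data accesses. We give an elementary, self-contained proof consisting of one deterministic recursion and one moment estimate. It uses no peeling, no transductive complexity measure, no concentration theorem and no union bound. For the same algorithm and assumptions, it also removes the $\log\log(1/\epsilon)$ term.

## 1 Introduction

A batch optimizer reads all of its data at every step, even when the current model is so poor that a small sample would guide it just as well. BET, introduced by Dereziński et al. [4], avoids this waste. It shuffles the data once, takes a fixed number of steps on a short prefix, doubles the prefix, and repeats. The main theorem of [4] says that, for regularized linear prediction, the total cost is nearly proportional to $1/\epsilon$.

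Three things make the theorem nontrivial. A batch of size $n$ must be accurate to order $1/n$, although sample averages fluctuate at order $1/\sqrt n$. The optimizer is a black box and the loss need not be smooth, so this accuracy is needed for every approximate minimizer. Finally, the batches are nested and drawn without replacement. The original proof meets these difficulties by redoing the peeling argument of Sridharan et al. [13] with the permutational Rademacher complexity of Tolstikhin et al. [14], and then taking a union bound over the stages.

Our proof rests on two observations. First, the optimizer's guarantee stays true when the minimizer of the batch objective is replaced by the minimizer of the full objective. We can therefore follow the full-data error alone, and never compare one batch with another. Second, the influence of a batch on that error is bounded by a convex functional of its sampling error, and the moments of this functional can be estimated directly. Moment bounds add however the batches depend on each other, so a single use of Markov's inequality finishes the proof.

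The only outside tools are the inequalities of Jensen, Minkowski, Markov, Cauchy–Schwarz and AM–GM. The resulting complexity is $O\big(\frac{\kappa}{\lambda\epsilon}(1+\log(1/\delta))\big)$, with explicit constants.

## 2 Related Work

The statistical core of [4] is the $1/(\lambda n)$ rate of [13], which is proved by rescaling the loss class on geometric shells. For i.i.d. data, Bach [2] gives a shorter argument for such a rate, using convexity to localize before applying Rademacher bounds and McDiarmid's inequality. Transductive complexities are also used by Shamir [12] to analyze stochastic gradient methods without replacement. Other methods with growing samples are studied by Daneshmand et al. [3] and by Mokhtari and Ribeiro [11]. Their guarantees are in expectation, concern smooth losses, and take a bound on the statistical error as given.

The techniques behind our moment estimate have well-known sources. Subtracting a penalty inside a supremum, in place of localizing it, is the idea of offset complexities, due to Liang et al. [9] and extended to exponential tails by Kanade et al. [6]. Closest in method are Lecué and Rigollet [7], who apply symmetrization and contraction to the Laplace transform of a penalized supremum in an aggregation problem. The two-point inequality in Appendix A is a form of the Ledoux–Talagrand contraction principle [8], and its case $p=1$ follows Meir and Zhang [10]. Bounding a linear process by conjugating a strongly convex function is the method of Kakade et al. [5]. The route through symmetrization, contraction, Khintchine's inequality and a high moment is classical; Alishahi et al. [1] recently used it for relative-error sampling of regularized losses.

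We prove the forms of these tools that we need. Our contribution is to reduce the whole BET theorem to one such estimate, and to obtain that estimate directly for sampling without replacement.

## 3 Batch-Expansion Training

Fix examples $z_i=(x_i,y_i)$, $i=1,\dots,N$, with feature vectors $\phi_i=\phi(x_i)$ in a Euclidean or separable Hilbert space. Write $\ell_i(w)=\ell(\langle w,\phi_i\rangle,y_i)$, and let

$$
\hat f(w)=\frac1N\sum_{i=1}^N\ell_i(w)+\frac\lambda2\|w\|^2,\qquad
w^*=\arg\min_w\hat f(w),\qquad
\hat g(w)=\hat f(w)-\hat f(w^*).
$$

The indices are put in a uniformly random order. Let $n_t=2^tn_0$, and let $S_t$ consist of the first $n_t$ indices, or of all indices if $n_t\ge N$. Stage $t$ works with the objective

$$
\hat f_t(w)=\frac1{|S_t|}\sum_{i\in S_t}\ell_i(w)+\frac\lambda2\|w\|^2,
\qquad \hat g_t(w)=\hat f_t(w)-\inf\hat f_t .
$$

The rest of this section is deterministic.

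### 3.1 Linear convergence against a fixed model

Suppose that stage $t$ moves from $w_{t-1}$ to $w_t$ and achieves

$$
\hat g_t(w_t)\le \tfrac16\,\hat g_t(w_{t-1}). \tag{1}
$$

Since $\inf\hat f_t\le\hat f_t(w^*)$, this gives $\hat f_t(w_t)\le\frac16\hat f_t(w_{t-1})+\frac56\hat f_t(w^*)$. Define the sampling error of the batch by

$$
D_t(w)=\hat f_t(w)-\hat f_t(w^*)-\hat g(w).
$$

The last inequality then reads

$$
6\,(\hat g+D_t)(w_t)\le(\hat g+D_t)(w_{t-1}). \tag{2}
$$

### 3.2 A recursion for the full-data error

Sampling error is harmless wherever it is small compared with $\hat g$. We therefore measure a function $F$ by how far it can exceed $\hat g$:

$$
M(F)=\sup_w\,\big[F(w)-\hat g(w)\big].
$$

By definition, $\pm3D_t\le\hat g+M(\pm3D_t)$ everywhere. Equivalently,

$$
2\hat g-M(-3D_t)\;\le\;3(\hat g+D_t)\;\le\;4\hat g+M(3D_t). \tag{3}
$$

Multiply (2) by $3$, and apply the lower bound at $w_t$ and the upper bound at $w_{t-1}$. After dividing by $12$, we obtain

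$$
\hat g(w_t)\le\frac13\,\hat g(w_{t-1})+\frac{M(3D_t)+6M(-3D_t)}{12}. \tag{4}
$$

The inherited error shrinks by a factor of $3$ per stage. We will see that the new error is of order $1/n_t$, so it shrinks by a factor of $2$ and determines the rate.

## 4 Complexity Analysis

As in [4], the inner optimizer is any procedure that makes at most $C$ passes over its batch per step and satisfies, for some $\kappa>1$ and all $t$ and $w$,

$$
\hat g_t(\mathrm{Update}(w,n_t))\le(1-1/\kappa)\,\hat g_t(w).
$$

We analyze Algorithm 3 of [4], restated here.

> **Algorithm 1 (BET).** Given $\epsilon$, $\epsilon_0$ and $n_0$, put $w_0=0$, $\hat\kappa=\lceil\kappa\ln6\rceil$ and $\epsilon_t=2^{-t}\epsilon_0$. Let $T$ be the least $t\ge0$ with $3\epsilon_t\le\epsilon$. For $t=1,\dots,T$, obtain $w_t$ from $w_{t-1}$ by $\hat\kappa$ applications of $\mathrm{Update}(\cdot,n_t)$. Return $w_T$.

**Assumptions.** The features satisfy $\|\phi_i\|\le B$, each $\ell(\cdot,y_i)$ is $L$-Lipschitz, and $\hat f$ is $\lambda$-strongly convex. (The Lipschitz condition is worded in [4] in terms of $z_i$. We state it in terms of the prediction, which is how the proofs in [4] and [13] use it.) Strong convexity enters only through

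$$
\hat g(w)\ge\frac\lambda2\|w-w^*\|^2. \tag{5}
$$

We write $K=L^2B^2/\lambda$, and $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$ for a real random variable $X$.

**Theorem 4.1.** *Let $n_0\ge1$ be an integer, $\delta\in(0,1)$ and $\epsilon>0$. Set $p=\lceil\log_3(1/\delta)\rceil$ and $\epsilon_0=K(1+32p/n_0)$. Then Algorithm 1 makes at most*

$$
12\,C\hat\kappa\,\frac{L^2B^2}{\lambda\epsilon}\,(n_0+32p)
$$

*data accesses, and $\hat f(w_T)-\hat f(w^*)\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** We use one probabilistic estimate, which is proved in Appendix A.

**Lemma 1.** *For every $t\ge0$, real $c$ and integer $p\ge1$,*

$$
\|M(cD_t)\|_{L_p}\le\frac{2c^2pK}{n_t}.
$$

Since $(1-1/\kappa)^{\hat\kappa}\le1/6$, every stage satisfies (1), and hence (4). We show by induction that $\|\hat g(w_t)\|_{L_p}\le\epsilon_t$ for $t\le T$. Initially,

$$
\hat g(0)\le LB\|w^*\|-\frac\lambda2\|w^*\|^2\le\frac K2\le\epsilon_0 .
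$$

For $t\ge1$, apply Minkowski's inequality to (4), and use Lemma 1 with $c=\pm3$. As $\epsilon_t\ge32pK/n_t$, we get

$$
\|\hat g(w_t)\|_{L_p}\le\frac{\epsilon_{t-1}}3+\frac7{12}\cdot\frac{18pK}{n_t}
\le\frac{2\epsilon_t}3+\frac{\epsilon_t}3=\epsilon_t .
$$

The number $T$ is not random, so Markov's inequality gives

$$
\Pr\big[\hat g(w_T)>\epsilon\big]\le(\epsilon_T/\epsilon)^p\le3^{-p}\le\delta .
$$

If $T=0$, no data are read. Otherwise $3\epsilon_{T-1}>\epsilon$, so $2^T<6\epsilon_0/\epsilon$, and the number of accesses is at most

$$
C\hat\kappa\sum_{t=1}^Tn_t\le2C\hat\kappa\,n_02^T\le\frac{12\,C\hat\kappa\,n_0\epsilon_0}{\epsilon}.
$$

Since $n_0\epsilon_0=K(n_0+32p)$, this is the stated bound. ∎

The statement in [4] treats $C$, $L$, $B$ and $n_0$ as constants; the bound derived there is proportional to $n_0$, which is then set to $1$. Under this convention our bound is $O\big(\frac\kappa{\lambda\epsilon}(1+\log(1/\delta))\big)$. This is Theorem 4.1 of [4] with $\log\log(1/\epsilon)$ replaced by $1$. That term came from the union bound over stages.

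The fast rate that [4] imports from [13] is a by-product here. By the left half of (3), Lemma 1 and Markov's inequality, for each $t$ we have with probability at least $1-3^{-p}$ that

$$
\hat g(w)\le\frac32\,\hat g_t(w)+\frac{27pK}{n_t}\qquad\text{for all }w.
$$

## 5 Conclusions

The guarantee for BET follows from the recursion (4) and a moment bound for a single random batch. Comparing every iterate with $w^*$ removes the need to relate consecutive batches. Subtracting $\hat g$ inside the supremum replaces peeling. Running the induction in $L_p$ replaces the concentration theorem and the union bound, makes $\epsilon_0$ explicit, and removes the $\log\log(1/\epsilon)$ term. Like the original theorem, ours concerns a fixed number of steps per stage, and does not cover the adaptive two-track rule of [4].

## A Proof Details for Theorem 4.1

### A.1 Proof of Lemma 1

If $n_t\ge N$, then $D_t=0$ and $M(0)=0$. So let $n=n_t<N$. The set $S=S_t$ is a uniformly random $n$-subset of $\{1,\dots,N\}$. Put

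$$
h_i(w)=\frac{2c}n\big(\ell_i(w)-\ell_i(w^*)\big),\qquad
k_i(w)=\frac{2cL}n\langle\phi_i,w-w^*\rangle .
$$

Both functions are Lipschitz and vanish at $w^*$, and

$$
|h_i(v)-h_i(w)|\le|k_i(v)-k_i(w)|\quad\text{for all }v,w. \tag{6}
$$

The regularizer cancels in $D_t$, so $cD_t=\frac12\big(\sum_{i\in S}h_i-\mathbb E\sum_{i\in S}h_i\big)$.

If $F$ is $G$-Lipschitz and vanishes at $w^*$, then (5) gives

$$
0\le M(F)\le\sup_{r\ge0}\Big(Gr-\frac\lambda2r^2\Big)=\frac{G^2}{2\lambda}. \tag{7}
$$

On the vector space of Lipschitz functions vanishing at $w^*$, the functional $M$ is thus finite and nonnegative. It is a supremum of affine functionals, so $M$ and $M^p$ are convex.

**Step 1: introduce signs.** Let $S'$ be an independent copy of $S$. List $S\setminus S'$ as $a_1,\dots,a_m$ and $S'\setminus S$ as $b_1,\dots,b_m$, in independent uniformly random orders. Note that $m\le n$. Given $S\cap S'$, the tuple $(a_1,b_1,\dots,a_m,b_m)$ is uniform among tuples of distinct indices outside $S\cap S'$. Its law is therefore unchanged by swapping any $a_j$ with $b_j$. With independent uniform signs $\sigma_j\in\{\pm1\}$,

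$$
\begin{aligned}
\mathbb E\,M(cD_t)^p
&\le\mathbb E\,M\Big(\tfrac12\sum_j(h_{a_j}-h_{b_j})\Big)^p\\
&=\mathbb E\,M\Big(\tfrac12\sum_j\sigma_jh_{a_j}+\tfrac12\sum_j(-\sigma_j)h_{b_j}\Big)^p
\le\mathbb E\,M\Big(\sum_j\sigma_jh_{a_j}\Big)^p .
\end{aligned}
$$

The first inequality is Jensen's, applied to $S'$. The last uses convexity and the fact that the two signed sums have the same law. From now on we condition on $m$ and $a_1,\dots,a_m$.

**Step 2: make the losses linear.** Let $(h,k)=(h_i,k_i)$, and let $A$ be any Lipschitz function vanishing at $w^*$. We claim that

$$
M(A+h)^p+M(A-h)^p\le M(A+k)^p+M(A-k)^p. \tag{8}
$$

Let $\alpha\ge\beta\ge0$ be the two numbers $M(A\pm h)$, and let $\alpha'\ge\beta'\ge0$ be the two numbers $M(A\pm k)$. With $R=A-\hat g$,

$$
\alpha=\sup_w\big[R(w)+|h(w)|\big],\qquad
\alpha+\beta=\sup_{v,w}\big[R(v)+R(w)+|h(v)-h(w)|\big].
$$

The same formulas hold for $\alpha',\beta'$ with $k$ in place of $h$. Taking $v=w^*$ in (6) shows $|h|\le|k|$, so $\alpha\le\alpha'$. Inequality (6) also gives $\alpha+\beta\le\alpha'+\beta'$. Since $x^p$ lies above its tangents on $[0,\infty)$,

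$$
\begin{aligned}
(\alpha')^p+(\beta')^p-\alpha^p-\beta^p
&\ge p\alpha^{p-1}(\alpha'-\alpha)+p\beta^{p-1}(\beta'-\beta)\\
&\ge p\beta^{p-1}(\alpha'+\beta'-\alpha-\beta)\ge0 .
\end{aligned}
$$

This proves (8). Apply it for $j=1,\dots,m$ in turn, fixing all signs except $\sigma_j$ and letting $A$ be the current sum of the other terms. Each application replaces one $h_{a_j}$ by $k_{a_j}$. Together with (7), this yields

$$
\mathbb E\,M\Big(\sum_j\sigma_jh_{a_j}\Big)^p
\le\mathbb E\,M\Big(\sum_j\sigma_jk_{a_j}\Big)^p
\le\Big(\frac{2c^2L^2}{\lambda n^2}\Big)^p\,\mathbb E\Big\|\sum_j\sigma_j\phi_{a_j}\Big\|^{2p}.
$$

**Step 3: count.** Expand the last power as a sum over tuples $(j_1,\dots,j_{2p})$. Each term is $\sigma_{j_1}\cdots\sigma_{j_{2p}}$ times a product of $p$ inner products, so it has absolute value at most $B^{2p}$. Its expectation vanishes unless the $2p$ positions can be split into pairs carrying equal indices. There are $1\cdot3\cdots(2p-1)\le p^p$ pairings, by AM–GM, and each admits $m^p\le n^p$ tuples. Hence

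$$
\mathbb E\Big\|\sum_j\sigma_j\phi_{a_j}\Big\|^{2p}\le(pnB^2)^p .
$$

This bound does not depend on the conditioning. The three steps together give $\mathbb E\,M(cD_t)^p\le(2c^2pK/n)^p$. ∎

### A.2 Infinite Datasets

The appendix of [4] also considers the limit $N\to\infty$, in which the examples are i.i.d. and $\hat f$ is the expected regularized loss. The same proof applies. In Step 1, take $m=n$, and let $a_j$ and $b_j$ label the $j$-th examples of the batch and of an independent copy. Swapping them again preserves the joint law. All suprema are measurable, by continuity and separability. Lemma 1 and Theorem 4.1 therefore hold in this setting with the same constants.
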